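# A Wald–Wolfowitz Theorem for Uniformly Mixing Markov Observations, with a Remainder of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** For i.i.d. observations, one sequential test minimizes the expected run-length under both of two simple hypotheses. It is shown that this remains true for Markov observations, up to a remainder governed by the mixing time. The hypotheses are assumed to share a time-homogeneous Markov representation and to be distinguishable uniformly in the initial state. Suppose that the state mixes uniformly within $t$ steps under both and that the stationary laws overlap in mass $\omega>0$. Then, for all target error probabilities, a single randomized test comes within $120\,t/\omega$ observations of both minimal run-lengths. The bound does not depend on the state space, the divergence of the hypotheses, or the overshoot. Without overlap, the remainder is $O(t\log N)$, where $Nt$ is essentially the length of a fixed-sample test. Both orders are best possible. A bound $O(t\log^2N)$ is obtained for hidden Markov models with uniformly comparable transition rows. The main tool is a Harnack inequality for the optimal cost function.

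## 1. Introduction

Optimality results for sequential tests are of two kinds. The first is exact. Wald and Wolfowitz (1948) proved that, for i.i.d. observations, the sequential probability ratio test (SPRT) minimizes the expected run-length under both hypotheses among all tests with no larger error probabilities. Their theorem holds at every error level and needs no condition on the overshoot. Its proof relies on the log-likelihood ratio being a random walk, and it does not carry over to dependent data; see Schmitz and Süselbeck (1983) and Tartakovsky et al. (2025).

Results for dependent data are mostly of the second kind, in which the model is fixed and the error probabilities tend to zero. Lai (1981) treated general processes in this way, Fuh (2003) hidden Markov models, and Sethi et al. (2026) composite hypotheses on finite Markov chains. Bounds based on Wald's identity involve overshoot terms divided by a divergence rate. They say little when the error probabilities are moderate and informative observations are rare.

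Strictly optimal tests for dependent data can be characterized by optimal stopping (Novikov, 2009), and Fauß and Zoubir (2015) showed how to compute them by linear programming. In an autoregressive example, they found that the optimal thresholds depend on the hypothesis under which the run-length is minimized. They also found that constant thresholds lose little, needing 7.73 observations instead of 7.45. This raises two questions. How far can dependent data be from admitting one test that is optimal under both hypotheses? How much can state-dependent thresholds gain?

This paper answers both questions for uniformly mixing models whose hypotheses are distinguishable uniformly in the initial state. With $t$, $\omega$ and $N$ as in the abstract, the worst-case price of using one test for both hypotheses is of order
$$t\,\min\{1/\omega,\ \log N\}.$$
This order is attained by randomizing among at most five tests. Each of them either decides without data or compares the likelihood ratio with two constants, postponing the stop when necessary. Without postponement, the loss of an SPRT cannot be bounded in terms of $t$ and $\omega$.

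If some state is visited often, a bound of this type is elementary, because the Wald–Wolfowitz theorem applies to the cycles between visits. In a large state space, return times can be exponentially longer than the mixing time, and in a continuous one they are typically infinite. The splitting technique of Nummelin (1978) offers no remedy, since the law of its auxiliary coins depends on the unknown hypothesis. Regeneration is therefore replaced by a Harnack inequality: the loss from stopping in a typical state is at most twice the loss in the most favorable state, plus a multiple of a hitting time. The surrounding strategy, which makes one test a Bayes test for two different sampling costs, is that of Wald and Wolfowitz (1948) and Burkholder and Wijsman (1963).

Section 2 formulates the problem. Section 3 derives the Harnack inequality and related properties of the cost function. Section 4 contains the main theorems, and Section 5 gives examples. Longer proofs are deferred to the appendices.

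Regarding notation, inequalities between vectors hold componentwise, $x^+=\max\{x,0\}$, and total variation distances lie in $[0,1]$. All sets of states are measurable.

## 2. Sequential Tests for Markov Observations

### 2.1. Assumptions

The observations $(X_n)_{n\ge1}$ have law $P_i$ under $\mathcal H_i$, $i=0,1$. Two assumptions are made throughout.

1. There is a state $\Theta_n=\xi(X_n,\Theta_{n-1})$ in a standard Borel space, with $\xi$ measurable and $\Theta_0=\theta_0$ known. Under $\mathcal H_i$, the conditional density of $X_{n+1}$ given the past is $f_{i,\Theta_n}$, where $f_{i,\theta}(x)$ is jointly measurable. For initial state $\theta$, the law, expectation and joint densities are written $P_{i,\theta}$, $E_{i,\theta}$ and $f^n_{i,\theta}$.

2. There is an integer $n_0$ such that $\int (f^{n_0}_{0,\theta}f^{n_0}_{1,\theta})^{1/2}\le 1/2$ for all $\theta$.

The likelihood ratio $Z_n=f^n_{1,\theta}/f^n_{0,\theta}$ takes values in $[0,\infty]$. It is a finite supermartingale under $P_{0,\theta}$, and so is $1/Z_n$ under $P_{1,\theta}$. Applying Assumption 2 to successive blocks shows that, from every state, a fixed-sample test of length
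$$\ell(\beta)=n_0\lceil\log_2(1/\beta)\rceil$$
has both error probabilities at most $\beta\in(0,1)$.

Let $\sigma_G=\min\{n\ge0:\Theta_n\in G\}$. Write $d(\theta,\theta')\le\varepsilon$ if
$$e^{-\varepsilon}f^n_{i,\theta}\le f^n_{i,\theta'}\le e^{\varepsilon}f^n_{i,\theta}\quad\text{for all } n \text{ and } i.$$
Each main result uses one of the following conditions, required for $i=0,1$ and all states $\theta,\theta'$.

* **(H)** *Hitting.* There are $m>0$ and a probability measure $\nu$, the same for both hypotheses, such that $E_{i,\theta}[\sigma_G]\le m$ whenever $\nu(G)\ge1/6$.
* **(M)** *Mixing.* The laws of $\Theta_t$ under $P_{i,\theta}$ and $P_{i,\theta'}$ are within total variation distance $1/2$.
* **(F)** *Forgetting.* For every $j\ge1$, the laws of $\Theta_{jt}$ under $P_{i,\theta}$ and $P_{i,\theta'}$ can be coupled so that the two states satisfy $d\le2^{-j}$ with probability at least $1-2^{-j}$.

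Here $t\ge1$ is an integer. Under (M) there are unique stationary laws $\pi_0,\pi_1$. Their *overlap* $\omega$ is the total mass of $\pi_0\wedge\pi_1$. The link between mixing and hitting large sets is well known (Oliveira, 2012; Peres and Sousi, 2015), and only its easy direction is needed.

**Lemma 2.1.** *Under (M), $E_{i,\theta}[\sigma_G]\le2t/\pi_i(G)$. If $\omega>0$, then (H) holds with $m=12t/\omega$.*

*Proof.* The function $v(\theta)=\sum_{n\ge0}\big(P_{i,\theta}(\Theta_n\in G)-\pi_i(G)\big)$ has oscillation at most $\sum_n2^{-\lfloor n/t\rfloor}=2t$. Outside $G$, the mean increment of $v(\Theta_n)$ is $\pi_i(G)$. Hence $\pi_i(G)E_{i,\theta}[\sigma_G\wedge n]\le2t$ for all $n$. For the second claim, take $\nu=(\pi_0\wedge\pi_1)/\omega$. ∎

### 2.2. The Constrained Problems

A test $\delta=(\tau,\phi)$ consists of a stopping time $\tau\ge0$, almost surely finite under both hypotheses, and a decision $\phi\in\{0,1\}$. Both may be randomized. The error probabilities are $\alpha_0=P_0(\phi=1)$ and $\alpha_1=P_1(\phi=0)$. For targets $\gamma=(\gamma_0,\gamma_1)$, the two minimal run-lengths are
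$$T_i(\gamma)=\inf\{E_i[\tau]:\alpha(\delta)\le\gamma\},\qquad i=0,1.$$
A test is called *$D$-optimal at $\gamma$* if
$$\alpha(\delta)\le\gamma,\qquad E_0[\tau]\le T_0(\gamma)+D,\qquad E_1[\tau]\le T_1(\gamma)+D.$$
In these terms, the Wald–Wolfowitz theorem says that an SPRT for i.i.d. data is $0$-optimal at its own error probabilities.

The two tests with $\tau=0$ and constant $\phi$ are called *trivial*. A *mixture* selects one of several tests at random before sampling begins.

### 2.3. The Unconstrained Problems

For cost coefficients $\lambda=(\lambda_0,\lambda_1)\ge0$, *Problem $i$* is to minimize
$$R^i_\lambda(\delta)=E_i[\tau]+\lambda_0\alpha_0+\lambda_1\alpha_1 .$$
For Problem 0, put $g(z)=\min\{\lambda_0,\lambda_1z\}$ and define the cost function
$$\rho(z,\theta)=\inf_\tau E_{0,\theta}[\tau+g(zZ_\tau)],\qquad z\ge0 .$$
Since $g$ is bounded, $\rho$ is the limit of the finite-horizon costs. It is measurable and satisfies the Bellman equation (Shiryaev, 1978)
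$$\rho(z,\theta)=\min\{g(z),\ 1+E_{0,\theta}[\rho(zZ_1,\Theta_1)]\}.\tag{2.1}$$

Every test satisfies $\alpha_1\ge E_0[Z_\tau;\phi=0]$, with equality if it decides for $\mathcal H_0$ only when $Z_\tau<\infty$. Hence $R^0_\lambda(\delta)\ge\rho(1,\theta_0)$. The difference is called the *regret* of $\delta$. The losses from stopping at once and deciding for $\mathcal H_1$ or for $\mathcal H_0$ are, respectively,
$$w^+(z,\theta)=\lambda_0-\rho(z,\theta),\qquad w^-(z,\theta)=\lambda_1z-\rho(z,\theta).$$
Write $\underline w^\pm(z)=\inf_\theta w^\pm(z,\theta)$. The optimal stopping region is $\mathcal S=\{w^+=0\}\cup\{w^-=0\}$.

Problem 1 is obtained by exchanging the hypotheses and replacing $z$ by $1/z$. If $\rho_1$ is its cost function, its losses are
$$w_1^+=\lambda_0/z-\rho_1,\qquad w_1^-=\lambda_1-\rho_1.$$
Statements are proved for Problem 0 and hold for Problem 1 by this symmetry. The problem index is displayed only when both problems occur.

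Suppose that a test has regret at most $D$ in Problem 0 for some coefficients $\lambda^0$, and in Problem 1 for some $\lambda^1$. Comparing its costs with those of any test with no larger errors shows that it is $D$-optimal at its own error probabilities.

## 3. Properties of the Stopping Losses

**Lemma 3.1.**

*(a) The functions $w^\pm$ are nonnegative and convex in $z$. The function $w^+$ is nonincreasing, and $w^-$ is nondecreasing with slope at most $\lambda_1$. Both $\underline w^\pm$ are continuous in $(z,\lambda)$.*

*(b) If $d(\theta,\theta')\le\varepsilon$, then $|w^\pm(z,\theta)-w^\pm(z,\theta')|\le\varepsilon\lambda_0$.*

*(c) For every stopping time $\sigma$ with finite mean, and with $E=E_{0,\theta}$,*
$$E[w^+(zZ_\sigma,\Theta_\sigma)]\le w^+(z,\theta)+E[\sigma],$$
$$E[w^-(zZ_\sigma,\Theta_\sigma)]+\lambda_1z\,(1-E[Z_\sigma])\le w^-(z,\theta)+E[\sigma].$$

*Proof.* The function $\rho$ is concave and nondecreasing in $z$, and $0\le\rho\le g$. Since $E[Z_\tau]\le1$, it is 1-Lipschitz in each of $\lambda_0$ and $\lambda_1z$. This gives (a).

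The cost of a stopping rule equals
$$\sum_n\int_{\{\tau>n\}}f^n_{0,\theta}+\sum_n\int_{\{\tau=n\}}\min\{\lambda_0f^n_{0,\theta},\lambda_1zf^n_{1,\theta}\}.$$
Thus $\rho(z,\theta')\ge e^{-\varepsilon}\rho(z,\theta)$, and vice versa. Together with $\rho\le\lambda_0$, this gives (b).

By (2.1), $n+\rho(zZ_n,\Theta_n)$ is a submartingale. Optional stopping gives (c). ∎

The regret of a test has two sources: continuing inside $\mathcal S$, and the loss at the stopping time.

**Lemma 3.2.** *Consider a rule that decides for $\mathcal H_0$ only when $Z_\tau<\infty$. Let $U$ be the number of times $n<\tau$ with $(Z_n,\Theta_n)\in\mathcal S$. If $E_0[U]<\infty$, then $E_0[\tau]<\infty$ and the regret is at most*
$$E_0[U]+E_0[w^+(Z_\tau,\Theta_\tau);\phi=1]+E_0[w^-(Z_\tau,\Theta_\tau);\phi=0].$$

*Proof.* The mean increment of $n+\rho(Z_n,\Theta_n)$ vanishes outside $\mathcal S$. Inside $\mathcal S$ it is at most one, because Jensen's inequality gives
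$$E_{0,\theta}[\rho(zZ_1,\Theta_1)]\le E_{0,\theta}[g(zZ_1)]\le g(z)=\rho(z,\theta).$$
Stopping at $\tau\wedge n$ and letting $n\to\infty$ yields $E_0[\tau+\rho(Z_\tau,\Theta_\tau)]\le\rho(1,\theta_0)+E_0[U]$. The claim follows from the definition of $w^\pm$. ∎

The next result compares states that the process may never connect exactly. It is the key step of the paper.

**Theorem 3.1 (Harnack inequality).** *Let $\nu$ be a probability measure, $q\in(0,1]$, $\varepsilon\ge0$ and $h<\infty$. Suppose that $E_{0,\theta}[\sigma_F]\le h$ for all $\theta$ whenever $F$ contains the $\varepsilon$-neighborhood, with respect to $d$, of a set of $\nu$-measure at least $q/2$. Then, for $w\in\{w^+,w^-\}$ and $z>0$,*
$$\nu\{\theta:\ w(z,\theta)>2\underline w(z)+3h+2\varepsilon\lambda_0\}\le q .$$

*Proof.* Let $M\ge0$ be such that $G=\{w(z,\cdot)\ge M\}$ has $\nu(G)\ge q$. Fix any $\theta$ and write $E=E_{0,\theta}$. It suffices to show that $M\le2w(z,\theta)+3h+2\varepsilon\lambda_0$.

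Put $y(x)=1-x$ if $w=w^+$, and $y(x)=x-1$ if $w=w^-$. Let $s(\theta')$ be $z$ times the absolute right derivative of $w(\cdot,\theta')$ at $z$. By convexity,
$$w(zx,\theta')\ge M+s(\theta')\,y(x),\qquad \theta'\in G,\ x\ge0 .$$
Let $s_*$ be a median of $s$ under $\nu$ restricted to $G$. The sets $G_1=G\cap\{s\le s_*\}$ and $G_2=G\cap\{s\ge s_*\}$ both have measure at least $q/2$. For all $x\ge0$,
$$w(zx,\cdot)\ge M-s_*(-y(x))^+\ \text{ on }G_1,\qquad w(zx,\cdot)\ge s_*\,y(x)^+\ \text{ on }G_2 .$$
Let $F_1$ and $F_2$ be the sets of states at which the respective inequality holds for all $x$, up to an error $\varepsilon\lambda_0$. By Lemma 3.1(b), they contain the $\varepsilon$-neighborhoods of $G_1$ and $G_2$.

Let $\sigma$ be the first visit to $F_1$, and let $\sigma'$ be the first visit to $F_2$ at or after $\sigma$. Then $E[\sigma]\le h$ and $E[\sigma']\le2h$. Put $\Delta=E[(1-Z_\sigma)^+]$. Since $E[Z_\sigma]\le1$, also $E[(Z_\sigma-1)^+]\le\Delta$. For either choice of $w$, Lemma 3.1(c) at time $\sigma$ therefore gives
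$$w(z,\theta)+h\ \ge\ M-s_*\Delta-\varepsilon\lambda_0 .\tag{3.1}$$
At time $\sigma'$ it gives
$$w(z,\theta)+2h\ \ge\ s_*E[(1-Z_{\sigma'})^+]-\varepsilon\lambda_0\ \ge\ s_*\Delta-\varepsilon\lambda_0 .\tag{3.2}$$
For $w^+$, the first inequality in (3.2) is immediate. For $w^-$, it uses $s_*\le\lambda_1z$ and the identity $(x-1)^++1-x=(1-x)^+$. The second inequality holds because $(1-Z_n)^+$ is a bounded submartingale.

Adding (3.1) and (3.2) eliminates $s_*\Delta$ and completes the proof. ∎

The quantity $\Delta$ measures how far the likelihood ratio moves while the state mixes. Because it cancels, no condition on the increments of the likelihood ratio is needed.

It remains to connect thresholds with cost coefficients. For $A,B,K\in(0,\infty)$, say that $\lambda$ *fits $(A,B)$ at level $K$* if
$$K\le\underline w^+(A)\le\tfrac98K\qquad\text{and}\qquad K\le\underline w^-(B)\le\tfrac98K .$$
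By monotonicity, it then holds in every state that
$$w^+(z,\theta)\ge K\ \text{ for }z\le A,\qquad w^-(z,\theta)\ge K\ \text{ for }z\ge B.\tag{3.3}$$

**Lemma 3.3.** *Let $\beta=\frac14\min\{1,B/A\}$.*

*(a) If $B<A$, then in each problem and at every level $K$, some $\lambda$ fits $(A,B)$.*

*(b) If $\lambda$ fits $(A,B)$ at level $K$ in Problem 0, then $\max\{\lambda_0,\lambda_1B\}\le2\ell(\beta)+4K$.*

The proof is given in Appendix A. The last lemma passes from given thresholds to given error probabilities.

**Lemma 3.4.** *Let $\gamma\in(0,1)^2$ and $D\ge K>0$. Put $\ell=\ell(\gamma_0\gamma_1/2)$ and $\Gamma=320(\ell+2D)^2/(DK)$. Let $\mathcal D$ be a family of tests with the following property. Whenever $\lambda^0$ and $\lambda^1$ fit the same pair $(A,B)$ at level $K$ in Problems 0 and 1, with $A\le\Gamma/\gamma_0$ and $B\ge\gamma_1/\Gamma$, some test in $\mathcal D$ has regret at most $D$ in both problems.*

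*Then a mixture of at most five tests, each trivial or in $\mathcal D$, is $1.05D$-optimal at $\gamma$.*

The proof is given in Appendix B.

## 4. Simultaneous Optimality Under Both Hypotheses

Given thresholds $A,B\in(0,\infty)$ and sets of states $G^+,G^-$, the *gated SPRT* stops at the first $n\ge0$ at which
$$\big(Z_n\ge A\text{ and }\Theta_n\in G^+\big)\quad\text{or}\quad\big(Z_n\le B\text{ and }\Theta_n\in G^-\big).$$
It decides for $\mathcal H_1$ if the first condition holds, and for $\mathcal H_0$ otherwise.

**Theorem 4.1.** *Let Assumptions 1 and 2 and condition (H) hold.*

*(a) For all $0<B<A<\infty$ there are gates with $\nu(G^\pm)\ge1/3$ such that, for every initial state, the gated SPRT is $10m$-optimal at its own error probabilities.*

*(b) For every $\gamma\in(0,1)^2$, a mixture of at most five gated SPRTs or trivial tests is $10m$-optimal at $\gamma$.*

*In particular, under (M) with $\omega>0$, both statements hold with remainder $120\,t/\omega$.*

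*Proof.* Let $\lambda^0$ and $\lambda^1$ fit a pair $(A,B)$ at level $K=2m$ in the two problems. The order of $A$ and $B$ plays no role in the following estimate. Define
$$G^+=\{\theta:\max_iw_i^+(A,\theta)\le7.5m\},\qquad G^-=\{\theta:\max_iw_i^-(B,\theta)\le7.5m\}.$$
Apply Theorem 3.1 with $q=1/3$, $h=m$ and $\varepsilon=0$. Since $2\cdot\frac98K+3m=7.5m$, each problem excludes at most a third of the $\nu$-mass from each gate. Hence $\nu(G^\pm)\ge1/3$. By monotonicity in $z$, the loss at the stopping time is at most $7.5m$ in both problems.

To bound $U$ in Problem 0, its times are covered by epochs. An epoch starts at the first uncovered time $n<\tau$ with $(Z_n,\Theta_n)\in\mathcal S$. Suppose that $w^+(Z_n,\Theta_n)=0$; the case $w^-=0$ is analogous. Then $Z_n\ge A$ by (3.3), so $\Theta_n\notin G^+$. The epoch covers $n,\dots,\sigma-1$, where $\sigma$ is the next visit to $G^+$.

Conditionally on the past at time $n$, the epoch has mean length at most $m$. Moreover, (3.3) and Lemma 3.1(c) give, again conditionally,
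$$K\,P_0(Z_\sigma<A)\le E_0[w^+(Z_\sigma,\Theta_\sigma)]\le m .$$
So the test has stopped by time $\sigma$ with conditional probability at least $1/2$. The mean number of epochs is therefore at most two, and $E_0[U]\le2m$.

By Lemma 3.2 and symmetry, the rule terminates under both hypotheses and has regret at most $9.5m$ in both problems. Part (a) now follows from Lemma 3.3(a), and part (b) from Lemma 3.4. The last statement follows from Lemma 2.1. ∎

For i.i.d. observations the state space is a single point. Then (H) holds for every $m>0$ and the gates are always open, so part (a) reduces to the Wald–Wolfowitz theorem.

If the stationary laws do not overlap, there may be no gate that suits both problems. The stop can then be postponed by a fixed number $k$ of observations instead. The *confirmed SPRT* examines each time $n$ at which no alarm is pending.

* It raises an *upper alarm* if $Z_n\ge A$ and the conditional $P_1$-probability of $Z_{n+k}\ge A$ is at least $1/2$.
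* Otherwise, it raises a *lower alarm* if $Z_n\le B$ and the conditional $P_0$-probability of $Z_{n+k}\le B$ is at least $1/2$.

After an upper alarm, the test stops at time $n+k$ and decides for $\mathcal H_1$ if $Z_{n+k}\ge A$. After a lower alarm, it stops at time $n+k$ and decides for $\mathcal H_0$ if $Z_{n+k}\le B$. An unconfirmed alarm is cancelled, and time $n+k$ is examined afresh. This rule makes no reference to the cost function.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, together with (M) or (F). Put $D_j=200\,jt$ under (M) and $D_j=200\,j^2t$ under (F).*

*(a) Let $0<B<A<\infty$, and let $j$ be an integer with $2^j\ge8+2\ell(B/(4A))/t$. Then the confirmed SPRT with $k=jt$ is $D_j$-optimal at its own error probabilities.*

*(b) Let $\gamma\in(0,1)^2$, and put*
$$N=2+\ell(\gamma_0\gamma_1/2)/t,\qquad j=\lceil2\log_2N\rceil+10 .$$
*Then a mixture of at most five confirmed SPRTs or trivial tests is $1.05D_j$-optimal at $\gamma$.*

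The proof is given in Appendix C. The error probabilities enter the remainder only through an iterated logarithm.

The orders $m$, $t/\omega$ and $t\log N$ cannot be improved, whatever test is used.

**Theorem 4.3.** *For all integers $r\ge32$ and $s\ge1$, there are a two-state model satisfying Assumptions 1 and 2 and targets $\gamma\in(0,1)^2$ with the following properties. Condition (H) holds with $m=4rs$, condition (M) holds with $t=2s$, and*
$$\omega\ge1/(4r),\qquad \log_2N\le2r+2.$$
*No test is $D$-optimal at $\gamma$ for any $D<3rs/16$.*

The proof is given in Appendix D.

### 4.1. Discussion

The linear program of Fauß and Zoubir (2015) produces threshold functions that vary with the state and with the hypothesis under which the run-length is minimized. Under (H), this freedom is worth at most $10m$ observations compared with constant thresholds and gates. The bound stays fixed as the hypotheses approach each other or informative observations become rare, although the run-lengths then diverge.

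The results have limits. The gates and the mixing weights are shown to exist, but no efficient algorithm for them is claimed. The numerical constants are not optimized, and it is not shown that the second logarithm under (F) is necessary. Run-lengths under a third distribution are not treated. Finally, the conditions are uniform in the initial state. They therefore exclude linear Gaussian autoregressions, including the unit-root example of Fauß and Zoubir.

## 5. Examples

### 5.1. Observable Markov Chains

If every state is reached quickly, no gate is needed.

**Corollary 5.1.** *Let Assumptions 1 and 2 hold with a finite state space, and suppose that $h_i=\max_{\theta,\theta'}E_{i,\theta}[\sigma_{\{\theta'\}}]$ is finite for $i=0,1$. Then every SPRT $\delta$ with $0<B<A<\infty$ satisfies $E_i[\tau]\le T_i(\alpha(\delta))+h_i$.*

*Proof.* Waiting for the state $\theta'$ and applying Jensen's inequality gives $\rho(z,\theta)\le h_0+\rho(z,\theta')$. Hence $w^\pm\le\underline w^\pm+h_0$. Let $\lambda$ fit $(A,B)$ at level $K$. By (3.3), the SPRT has $U=0$, so its regret is at most $\frac98K+h_0$. Let $K\to0$, and argue symmetrically for $i=1$. ∎

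In the two-state example of Fauß and Zoubir, $h_0=2$ and $h_1=5$. No test with the same or smaller errors therefore saves more than two observations over an SPRT under $\mathcal H_0$, at any thresholds and any noise variance.

### 5.2. Failure of the Ordinary SPRT

Let the process start in an idle state, in which it emits a blank with probability $1-p$. Otherwise it emits a coin toss, with heads probability $1/3$ under $\mathcal H_0$ and $2/3$ under $\mathcal H_1$, and enters a second state. The next observation reveals the hypothesis and returns the process to the idle state. Condition (H) holds with $m=1$.

The SPRT with thresholds $1/2$ and $2$ stops at the coin toss. Its errors are $1/3$ and its mean run-length is $1/p$. The same errors are obtained by guessing at time zero with probability $2/3$ and otherwise waiting for the revelation. This takes only $(1/p+1)/3$ observations on average. The loss of the ordinary SPRT is thus unbounded as $p\to0$, while Theorem 4.1 gives a remainder of 10.

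### 5.3. Nonlinear Autoregressions

Let $X_n=a_i(X_{n-1})+\epsilon_n$ under $\mathcal H_i$, with independent standard Gaussian noise. Suppose that $a_0,a_1$ are measurable, bounded by one in absolute value, and different on a set of positive Lebesgue measure.

Both transition densities dominate $\varphi(|x|+1)$, where $\varphi$ is the standard Gaussian density. This function is positive and has integral greater than $0.317$. Hence Assumption 2 holds, and (H) holds with $m=19$. Theorem 4.1 gives a remainder of 190 for all such pairs and all error levels, although almost surely no state is revisited.

### 5.4. Hidden Markov Models

Let each hypothesis be a finite hidden Markov model with positive emission densities. Suppose that the transition matrices satisfy
$$\kappa\,r_i(y)\le Q_i(x,y)\le r_i(y)/\kappa$$
for positive probability vectors $r_i$ and some $\kappa\in(0,1)$. The state $\Theta_n$ is the pair of predicted laws of the next hidden state.

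Under either hypothesis, two copies of the hidden chain can be made to meet with probability at least $\kappa$ per step and to emit the same observations afterwards. A Bayes update preserves Hilbert's projective distance. Each $Q_i$ maps the simplex into a set of projective diameter at most $4\log(1/\kappa)$, so it contracts by the factor $(1-\kappa^2)/(1+\kappa^2)$ (Birkhoff, 1957; Atar and Zeitouni, 1997). The larger of the two projective distances bounds $d$.

Hence (F) holds with $t$ depending on $\kappa$ only. Under Assumption 2, Theorem 4.2 gives a remainder $O(t\log^2N)$ for any number of hidden states.

## Appendix A. Proof of Lemma 3.3

The fixed-sample test of length $\ell(\beta)$ shows that $\rho(A,\theta)\le\ell(\beta)+\beta(\lambda_0+\lambda_1A)$. Hence
$$\underline w^+(A)\ge\tfrac34\lambda_0-\tfrac14\lambda_1B-\ell(\beta).\tag{A.1}$$

For (b), note that $\rho\le\lambda_0$ gives $\lambda_1B-\lambda_0\le\underline w^-(B)\le\frac98K$. Substituting this in (A.1) yields $\lambda_0\le2\ell(\beta)+\frac{45}{16}K$. It follows that $\lambda_1B\le2\ell(\beta)+4K$.

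Part (a) uses the Poincaré–Miranda theorem (Miranda, 1940). It states that two continuous functions on a rectangle have a common zero if the first has weakly opposite signs on one pair of opposite sides and the second on the other pair.

Put $\lambda=(x,x/\zeta)$, with $0\le x\le2(\ell(\beta)+K)$ and $B\le\zeta\le A$. The function $\underline w^+(A)-K$ is negative at $x=0$. By (A.1), it is nonnegative at the largest $x$. Next, $w^+(\zeta,\cdot)=w^-(\zeta,\cdot)$. By monotonicity, $\underline w^+(A)-\underline w^-(B)$ is therefore nonnegative at $\zeta=A$ and nonpositive at $\zeta=B$. At a common zero, $\underline w^+(A)=\underline w^-(B)=K$. ∎

## Appendix B. Proof of Lemma 3.4

**Splitting the coefficients.** Let $c=(c_0,c_1)>0$ and $\lambda>0$. The first claim is that $\lambda=c_0\lambda^0+c_1\lambda^1$ for some $\lambda^0,\lambda^1\ge0$ with one of two properties: they fit a common pair $(A,B)$ at level $K$, or a trivial test has regret at most $K$ in both problems.

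For $x\in[0,\lambda_0]\times[0,\lambda_1]$, put $\lambda^0=x/c_0$ and $\lambda^1=(\lambda-x)/c_1$. Let
$$b(z)=K\Big(1+\frac{z}{8(1+z)}\Big).$$
On $(0,\infty)$, the function $\underline w_i^+(z)-b(z)$ is strictly decreasing, and $\underline w_i^-(z)-b(1/z)$ is strictly increasing. Let $A_i(x),B_i(x)\in[0,\infty]$ be the points at which they change sign. Strict signs persist under small changes of $x$, so these points depend continuously on $x$.

On the sides of the rectangle, the following holds:

* $A_0=0$ if $x_0=0$, and $A_1=0$ if $x_0=\lambda_0$;
* $B_0=\infty$ if $x_1=0$, and $B_1=\infty$ if $x_1=\lambda_1$.

Apply the Poincaré–Miranda theorem to $\arctan A_0-\arctan A_1$ and $\arctan B_0-\arctan B_1$. This yields an $x$ with $A_0=A_1=:A$ and $B_0=B_1=:B$. Here $A<\infty$ because $w_1^+\le\lambda^1_0/z$, and $B>0$ because $w_0^-\le\lambda^0_1z$.

If $A>0$ and $B<\infty$, both coefficient vectors fit $(A,B)$. If $A=0$, then $\lambda^0_0-\lambda^0_1z$ and $\lambda^1_0/z-\lambda^1_1$ are below $b(z)$ for all $z>0$. Letting $z\to0$ gives $\lambda^0_0\le K$ and $\lambda^1_0=0$. Deciding for $\mathcal H_1$ at once then costs at most $K$ in both problems. The case $B=\infty$ is symmetric.

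**Separation.** Put $s=D/20$ and $\eta=s/(2\ell+D+s)$, and define
$$y=(T_0(\gamma)+D+s,\ T_1(\gamma)+D+s,\ 1,\ 1).$$
Mixing a test with the fixed-sample test of length $\ell$, the latter with weight $2\eta$, shows that
$$T_i((1-\eta)\gamma)+D\le(1-2\eta)T_i(\gamma)+2\eta\ell+D\le(1-\eta)y_i,\qquad i=0,1.\tag{B.1}$$

Consider the trivial tests and the tests in $\mathcal D$ with finite mean run-lengths. For these, let
$$v(\delta)=(E_0[\tau],\ E_1[\tau],\ \alpha_0/\gamma_0,\ \alpha_1/\gamma_1).$$
If some convex combination of these vectors is at most $y$, Carathéodory's theorem reduces it to five terms and the lemma follows.

Otherwise, a separating hyperplane gives $p\ge0$ with $p\cdot y=1$ and $p\cdot v(\delta)\ge1$ for all these tests. Define $p'_l=p_l+\eta/(4y_l)$ for each of the four coordinates, so that $p'\cdot y=1+\eta$. Write $p'=(c_0,c_1,\lambda_0\gamma_0,\lambda_1\gamma_1)$ and split $\lambda$ as above. For $i,l\in\{0,1\}$,
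$$\lambda^i_l\gamma_l\le\frac{\lambda_l\gamma_l}{c_i}\le\frac{8y_i}{\eta}\le\frac{320(\ell+2D)^2}{D}=\Gamma K .$$

If the split fits a pair $(A,B)$, then $K\le\lambda^1_0/A$ and $K\le\lambda^0_1B$. Hence $A\le\Gamma/\gamma_0$ and $B\ge\gamma_1/\Gamma$. For either outcome of the splitting, one of the tests under consideration therefore has regret at most $D$ in both problems. For this test, (B.1) gives
$$
\begin{aligned}
1\le p'\cdot v(\delta)=\sum_ic_iR^i_{\lambda^i}(\delta)
&\le\sum_ic_i\big(T_i((1-\eta)\gamma)+D+(1-\eta)\lambda^i\cdot\gamma\big)\\
&\le(1-\eta)\,p'\cdot y=1-\eta^2,
\end{aligned}
$$
which is a contradiction. ∎

## Appendix C. Proof of Theorem 4.2

Put $k=jt$, $K=2k$, $\varepsilon=2^{-j}$ and $\Lambda=2^jk$. Let $u=t$ under (M) and $u=k$ under (F), so that $D_j=200\,uj$. Let $\lambda$ fit a pair $(A,B)$, in either order, at level $K$. With $\beta$ as in Lemma 3.3, suppose that
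$$2^j\ge8+2\ell(\beta)/t .\tag{C.1}$$
It is shown first that the confirmed SPRT has regret at most $D_j$ in Problem 0. The priority given to upper alarms plays no role in the argument, so the same bound holds in Problem 1.

**Loss after an alarm.** Let $W$ be either $w^+(A,\cdot)$ or $w^-(B,\cdot)$. By Lemma 3.3(b) and (C.1), $\lambda_0\le\Lambda$ and $W\le\Lambda$. Note that $\varepsilon\Lambda=k$.

Under (M), take $\nu=\pi_0$. By Lemma 2.1, Theorem 3.1 applies with $h=4t/q$.

Under (F), let $\nu$ be the law of $\Theta_k$ under $P_{0,\theta_0}$. From any state, the $\varepsilon$-neighborhood of a set of measure at least $q/2$ is reached after $k$ steps with probability at least $q/2-\varepsilon$. Theorem 3.1 therefore applies with $h=4k/q$ whenever $q\ge4\varepsilon$.

In both cases, since $2\cdot\frac98K+2\varepsilon\lambda_0\le6.5k$,
$$\nu\{W>6.5k+x\}\le4\varepsilon+\min\{1,12u/x\},\qquad x>0.$$
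Integrating over $0<x\le\Lambda$ gives
$$\int W\,d\nu\le10.5k+12u\big(1+\log(\Lambda/u)\big)\le10.5k+24uj .$$
From any state, $\Theta_k$ can be coupled with a sample from $\nu$ so that $d\le\varepsilon$ with probability at least $1-\varepsilon$. By Lemma 3.1(b),
$$\sup_\theta E_{0,\theta}[W(\Theta_k)]\le12.5k+24uj .\tag{C.2}$$

**Number of alarms.** A lower alarm ends the test with conditional $P_0$-probability at least $1/2$. Under $P_0$, the mean number of lower alarms is thus at most two. Likewise, under $P_1$ and from any time onward, the mean number of new upper alarms is at most two.

Suppose that the first upper alarm is cancelled at time $\sigma$, so that $Z_\sigma<A$. If $Z_\sigma=0$, then $P_0$-almost surely no further upper alarm occurs. Otherwise, an upper alarm at a later time $n$ requires $Z_n/Z_\sigma>1$. Given the past at $\sigma$, its probability under $P_0$ is then at most its probability under $P_1$.

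Under $P_0$, the mean number of upper alarms is therefore at most three. The mean number of all alarms is at most five.

**Time spent in $\mathcal S$.** Suppose that no alarm is pending at time $n$ and that $w^+(Z_n,\Theta_n)=0$. By (3.3) and Lemma 3.1(c), $Z_n\ge A$, and the conditional $P_0$-probability of $Z_{n+k}<A$ is at most $k/K=1/2$. A likelihood ratio is stochastically larger under $P_1$ than under $P_0$, so an upper alarm is raised.

If instead $w^-(Z_n,\Theta_n)=0$, then $Z_n\le B$, and the conditional $P_0$-probability of $Z_{n+k}>B$ is at most $1/2$. Again an alarm is raised.

Every time counted by $U$ thus lies in an interval $[n,n+k)$ that begins with an alarm. Hence $E_0[U]\le5k$. Lemma 3.2, monotonicity in $z$ and (C.2) now bound the regret by
$$5(13.5k+24uj)\le200\,uj=D_j .$$

**Conclusion.** Part (a) follows from Lemma 3.3(a).

For part (b), apply Lemma 3.4 with $D=D_j$. Here $n_0\le\ell\le Nt$ and $1\le\Gamma\le(N+400j^2)^2$. The pairs $(A,B)$ in that lemma have $\beta\ge\gamma_0\gamma_1/(4\Gamma^2)$, so
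$$\ell(\beta)\le Nt\,(3+2\log_2\Gamma).$$
The chosen $j$ satisfies $j\le8N$, whence $N+400j^2\le2^{15}N^2$. Therefore
$$8+2\ell(\beta)/t\le8+2N(63+8N)\le2^{10}N^2\le2^j,$$
which verifies (C.1). ∎

## Appendix D. Proof of Theorem 4.3

First let $s=1$. Put $\eta=1/(4r)$, $L=4^r$ and $\gamma=(1/8,\ \eta2^{-L})$. There are two states, $a$ and $b$, and the process starts in $a$. Each observation is one of the following events.

| State | Observation | Under $P_0$ | Under $P_1$ |
|---|---|---|---|
| $a$ | stay | $1/2$ | $1-\eta$ |
| $a$ | silent move to $b$ | $1/4$ | $\eta$ |
| $a$ | flagged move to $b$ | $1/4$ | $0$ |
| $b$ | stay | $1$ | $1/2$ |
| $b$ | move to $a$ | $0$ | $1/2$ |

Let $\sigma$ be the time of the first move. For $n<\sigma$, it holds that $1\le Z_n\le2^n$. After a silent move, $4\eta\le Z_\sigma\le2^{\sigma+1}\eta$. Each subsequent stay in $b$ halves the likelihood ratio, and a return to $a$ makes it infinite.

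**The separate optima.** The SPRT with thresholds $\gamma_1$ and $8$ meets the targets by Wald's inequalities. Under $P_1$, it stops by time 4 if $\sigma>4$, and otherwise no later than the return to $a$. Hence $T_1(\gamma)\le6$.

For $T_0$, consider the following test, which waits until $\sigma$. After a flagged move, it decides for $\mathcal H_0$. After a silent move, it decides for $\mathcal H_1$ with probability $1/4$. Otherwise it takes $L+\sigma+1$ further observations and decides for $\mathcal H_0$ exactly if all of them are stays.

This test has $\alpha_0=1/8$. It decides for $\mathcal H_0$ only when $Z_\tau\le\gamma_1$, so $\alpha_1\le\gamma_1$. Hence
$$T_0(\gamma)\le2+\tfrac38(L+3)\le\tfrac38L+4 .$$

**An arbitrary test.** Let $\alpha(\delta)\le\gamma$, and put $x=P_0(\tau<\sigma,\phi=1)$. Since $Z_n\ge1$ before $\sigma$, it holds that $P_0(\tau<\sigma,\phi=0)\le\gamma_1$.

Let $C$ be the event that $\tau\ge\sigma$, the first move is silent, and $\phi=0$. Under $P_0$, the type of the first move is independent of $\{\tau\ge\sigma\}$. Therefore
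$$p:=P_0(C)\ge\tfrac12(1-x-\gamma_1)-(\tfrac18-x)=\tfrac38+\tfrac12(x-\gamma_1)\ge\tfrac14 .$$
By Jensen's inequality,
$$\gamma_1\ge E_0[Z_\tau;C]\ge4\eta p\,2^{-E_0[\tau-\sigma\mid C]} .$$
Thus $E_0[\tau-\sigma\mid C]\ge L$, and so $E_0[\tau]\ge pL$. It follows that
$$E_0[\tau]-T_0(\gamma)\ge xL/2-5 .$$
If $x>2^{-r-2}$, the right-hand side exceeds $2^{r-3}-5\ge3r/16$.

If $x\le2^{-r-2}$, then
$$P_1(\tau\le r)\le P_1(\sigma\le r)+2^rx+\gamma_1\le\tfrac58 .$$
In this case $E_1[\tau]-T_1(\gamma)\ge3r/8-6\ge3r/16$.

**General $s$.** At each step, independently and with probability $1-1/s$, emit a blank and keep the state. Otherwise use the table. The mean run-length of any test is then $s$ times its mean number of nonblank observations. Blanks can be simulated by randomization. Hence the attainable errors are unchanged, and the corresponding mean run-lengths are multiplied by $s$. This gives the lower bound $3rs/16$.

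It remains to check the parameters.

* Taking $\nu$ to be the point mass at $b$ gives (H) with $m=s/\eta=4rs$.
* Each step contracts total variation by a factor at most $1-1/(2s)$, so (M) holds with $t=2s$.
* The law $\pi_0$ is concentrated at $b$, so $\omega=\pi_1(b)=2\eta/(1+2\eta)\ge\eta$.
* In both states, $\int(f_{0,\theta}f_{1,\theta})^{1/2}\le1-1/(5s)$. One may thus take $n_0=4s$, which gives $N\le2+2(L+7+\log_2r)\le4^{r+1}$. ∎
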